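\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Do}{D_{\mathrm{o}}}
\newcommand{\Df}{D_{\mathrm{f}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\per}{\mathrm{per}}

\title[An Elementary Proof of the Policy Evaluation Error Bound]{An Elementary Proof of the Error Bound for Continuous-Time Policy Evaluation with L\'evy Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of the policy evaluation error bound of Ye, Tian and Zhu for periodic dynamics driven by Brownian and stable L\'evy noise.
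The bound says that a coefficient error of size $\epsilon$ in $C^{0,\gamma}$ changes the value function by $O(\epsilon)$ in $C^{2,\gamma}$.
Its original proof rests on the comparison and regularity theory of fully nonlinear integro-differential equations.
We instead smooth the solution by the heat flow and maximize a weighted third derivative over both position and smoothing time.
The derivative tests at the maximum give the required Schauder estimate for the whole operator, including its nonlocal part.
No elliptic regularity theorem is quoted, not even for the Laplacian.
The proof includes existence and uniqueness and works for every $\gamma\in(0,1)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
In model-based reinforcement learning, a policy is evaluated by fitting a model to observed trajectories and computing the expected reward under that model.
One then needs to know how an error in the model affects the computed value.
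Ye, Tian and Zhu \cite{YTZ} study this question for the continuous-time dynamics
\[
    dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t+\sigma(X_t)\,dL_t^\alpha ,
\]
driven by a Brownian motion $W_t$ and an isotropic $2\alpha$-stable process $L_t^\alpha$.
Given a reward $r$ and a discount rate $\beta$, they describe the value function by the partial integro-differential equation (PIDE)
\begin{equation}\label{eq:PIDE}
    \beta V=r+b\cdot\nabla V+\Do:\nabla^2V-\Df\,(-\Delta)^\alpha V,
\end{equation}
where $\Do=\frac12\Sigma\Sigma^T$ and $\Df=|\sigma|^{2\alpha}$.
Their main theorem \cite[Theorem 3.1]{YTZ} concerns periodic data and a sufficiently small $\gamma>0$.
It bounds the $C^{2,\gamma}$ error in $V$ by a constant times the $C^{0,\gamma}$ error in $(b,\Do,\Df)$.

Subtracting the equations of the true and the fitted model reduces this theorem to solving \eqref{eq:PIDE} with the Schauder estimate $\|V\|_{C^{2,\gamma}}\le K\|r\|_{C^{0,\gamma}}$.
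All of the difficulty lies in that step.
In \cite[Appendix C]{YTZ}, it is handled by Perron's method, the comparison principle of Barles and Imbert \cite{BI}, and three results of Mou and Zhang \cite{MZ}: a $C^{1,\gamma}$ estimate, an a priori $C^{2,\gamma}$ estimate, and the classical regularity of viscosity solutions.
Here we replace these tools by a direct calculation, which has three features.
\begin{enumerate}
    \item \textit{A Schauder estimate from one maximum point.}
    Let $w(x,t)$ be a third spatial derivative of the heat flow started from $V$.
    At a positive maximum of $t^{(1-\gamma)/2}w$ in $(x,t)$, the heat equation forces $-\Delta w=(1-\gamma)w/(2t)$.
    This identity provides the gain of two derivatives.
    \item \textit{No separate theory for the jumps.}
    At that point the drift term vanishes and the nonlocal term has a favorable sign.
    Apart from this sign, we use only that $(-\Delta)^\alpha$ is translation invariant and bounded from $C^2$ to $L^\infty$.
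    \item \textit{The full theorem from first principles.}
    The prerequisites are calculus, the Gaussian kernel and the Neumann series.
    We cover all dimensions and all $\alpha,\gamma\in(0,1)$, allow $\Df$ to vanish, and prove uniqueness among bounded viscosity solutions.
\end{enumerate}

\noindent{\bf Related work.}
The H\"older theory of linear second-order integro-differential operators is classical; see Bony, Courr\`ege and Priouret \cite{BCP} and Garroni and Menaldi \cite{GM}.
Our contribution is therefore the proof, and we do not claim the solvability of \eqref{eq:PIDE} as new.
The classical theory also gives the shortest earlier route to the error bound that we know.
One proves a Schauder estimate for the Laplacian, transfers it to $\Do:\nabla^2$ by a change of variables and freezing of coefficients, and shows that the jump term is of lower order in H\"older norms.
The first step can be done by potential theory \cite{GT}, by comparison in additional variables \cite{Brandt}, by blow-up \cite{Simon}, or by mollification \cite{Trudinger}.
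Our argument needs no preliminary estimate for the Laplacian, no change of variables, and no proof that the jump term is of lower order.

The closest method is that of Trudinger \cite{Trudinger}, presented also in \cite[Section 3]{Baker}.
From it we take the idea of estimating third derivatives of a mollified solution with the coefficients frozen at a point.
That method goes on to build a subharmonic function, apply the mean value inequality on a ball much larger than the mollification scale, and absorb a top-order error.
The identity in (1) replaces these three steps.

A second relative is the frequency localized maximum principle of Wang and Zhang \cite{WZ}, which bounds a nonlocal operator from below at the maximum of a Littlewood--Paley block.
It is used to prove nonlocal Schauder estimates in \cite{LiZhao,LingZhao}.
This principle can fail for local operators; see Choi and Ryu \cite{CR}, who develop a version for time-fractional equations with second-order spatial operators.
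We obtain our lower bound by maximizing over the scale as well as the position, and we have not found this step in earlier proofs of Schauder estimates.

The other ingredients are standard.
The description of H\"older spaces by the heat flow is in \cite{Taibleson}, and the method of continuity is in \cite[Chapter 5]{GT}.
The bound on $\|V\|_\infty$ and the final subtraction appear in \cite{YTZ}.
As in \cite{MZ}, uniqueness of viscosity solutions comes from comparison with a classical solution.

Section~\ref{sec:setting} fixes the notation and hypotheses.
Section~\ref{sec:methods} introduces the heat flow and states the theorem, and Section~\ref{sec:conclusion} concludes.
The complete proof is in Appendix~\ref{sec:proof}.

\section{Problem Setting}\label{sec:setting}
Fix $d\ge1$, $\alpha,\gamma\in(0,1)$ and $\beta,\lambda,\Lambda>0$.
Throughout, $C$ and $K$ denote constants that depend only on these six numbers, and $C$ may change from line to line.
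Functions are defined on $\R^d$, arrays carry the Euclidean norm, and
\begin{gather*}
    [g]_\gamma=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\gamma},\qquad
    \|g\|_{C^{0,\gamma}}=\|g\|_\infty+[g]_\gamma,\\
    \|u\|_{C^2}=\|u\|_\infty+\|\nabla u\|_\infty+\|\nabla^2u\|_\infty,\qquad
    \|u\|_{C^{2,\gamma}}=\|u\|_{C^2}+[\nabla^2u]_\gamma .
\end{gather*}
The subscript ``per'' indicates period $2\pi$ in each coordinate.

For a triple $\Theta=(b,\Do,\Df)$ consisting of a vector field, a symmetric matrix field and a scalar function, put
\[
    \cA_\Theta u=b\cdot\nabla u+\Do:\nabla^2u-\Df\,(-\Delta)^\alpha u,
    \qquad
    \cL_\Theta u=\beta u-\cA_\Theta u .
\]
Here $\Do:\nabla^2u=\operatorname{tr}(\Do\nabla^2u)$ and, with the usual constant $c_{d,\alpha}>0$,
\begin{equation}\label{eq:fractional}
    (-\Delta)^\alpha u(x)=c_{d,\alpha}\int_{\R^d}\frac{2u(x)-u(x+z)-u(x-z)}{|z|^{d+2\alpha}}\,dz .
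\end{equation}
The operator $\cA_\Theta$ is linear in $\Theta$, and \eqref{eq:PIDE} reads $\cL_\Theta V=r$.
We write $\cA_{\Theta(y)}$ and $\cL_{\Theta(y)}$ for the operators whose coefficients are frozen at the point $y$.

The admissible coefficients form the convex set
\[
    \cE=\cE(\lambda,\Lambda)
    =\bigl\{\Theta\in C^{0,\gamma}_\per:\ \Do\ge\lambda I,\ \ \Df\ge0,\ \ \|\Theta\|_{C^{0,\gamma}}\le\Lambda\bigr\}.
\]
These are the hypotheses of \cite{YTZ}, except that the condition $\Df\ge\lambda_{\mathrm f}>0$ imposed there is relaxed to $\Df\ge0$.

\section{Analytical Methods}\label{sec:methods}

\subsection{The Heat Flow Technique}
Let $G_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/(4t)}$ and $P_tg=G_t*g$.
If $g$ is continuous and periodic, then $P_tg$ is smooth and periodic, $\partial_tP_tg=\Delta P_tg$, $P_{t+s}g=P_tP_sg$, and $P_tg\to g$ uniformly as $t\downarrow0$.
For $k=1,2,3$ we have
\begin{equation}\label{eq:heat_sup}
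    \|\nabla^kP_tg\|_\infty\le Ct^{-k/2}\|g\|_\infty ,
\end{equation}
and at any fixed point $y$,
\begin{equation}\label{eq:heat_point}
    |g(x)-g(y)|\le H|x-y|^\gamma\ \text{ for all }x
    \quad\Longrightarrow\quad
    |\nabla^kP_tg(y)|\le CHt^{(\gamma-k)/2}.
\end{equation}
Indeed, $\nabla^kG_t$ has integral zero, so
\[
    \nabla^kP_tg(y)=\int_{\R^d}\nabla^kG_t(z)\,\bigl(g(y-z)-g(y)\bigr)\,dz,
\]
and scaling gives $\int|\nabla^kG_t(z)|\,|z|^a\,dz=Ct^{(a-k)/2}$ for $a\in\{0,\gamma\}$.

In place of the seminorm $[\nabla^2u]_\gamma$, we shall estimate
\begin{equation}\label{eq:M}
    M(u)=\sup_{t>0}\,t^\kappa\|\nabla^3P_tu\|_\infty,
    \qquad \kappa=\frac{1-\gamma}{2}.
\end{equation}
This is a supremum of weighted solutions of the heat equation.
Maximizing in $x$ gives the sign of their Hessian, and maximizing in $t$ gives its trace.

\subsection{Policy Evaluation}
Let $\Theta$ be the true coefficients and $\widehat\Theta$ the fitted ones.
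The corresponding value functions are defined by
\begin{equation}\label{eq:two}
    \cL_\Theta V=r,\qquad \cL_{\widehat\Theta}\widehat V=r .
\end{equation}

\begin{theorem}[Policy Evaluation Error]\label{thm:main}
Let $\gamma\in(0,1)$ be arbitrary, $r\in C^{0,\gamma}_\per$, and $\Theta,\widehat\Theta\in\cE(\lambda,\Lambda)$.
Each equation in \eqref{eq:two} has a unique solution in $C^{2,\gamma}_\per$, and has no other bounded viscosity solution.
If $\|\Theta-\widehat\Theta\|_{C^{0,\gamma}}\le\epsilon$, then
\[
    \|V-\widehat V\|_{C^{2,\gamma}}\le C\epsilon\,\|r\|_{C^{0,\gamma}},
\]
where $C$ depends only on $d,\alpha,\beta,\gamma,\lambda,\Lambda$.
\end{theorem}

For $\epsilon>0$, the strict inequality of \cite[Theorem 3.1]{YTZ} follows with the constant $1+C\|r\|_{C^{0,\gamma}}$.

\begin{remark}
The bounds $\lambda,\Lambda$ on the fitted model are implicit in \cite{YTZ}, where they enter through the regularity estimate for $\cL_{\widehat\Theta}$.
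For small errors, such bounds follow from those on the true model.
If $\Theta\in\cE(\lambda,\Lambda)$, $\Df\ge\lambda_{\mathrm f}$ and $\epsilon\le\min\{\lambda/2,\lambda_{\mathrm f}\}$, then $\widehat\Theta\in\cE(\lambda/2,\Lambda+\lambda/2)$.

For large errors, some uniform bound is necessary.
Take $\widehat\Theta=\delta\Theta$ with $\delta\downarrow0$, so that $\epsilon=\Lambda$ is allowed, and take $r$ not Lipschitz.
If $\widehat V$ stayed bounded in $C^{2,\gamma}$, then $\beta\widehat V=r+\delta\cA_\Theta\widehat V$ would converge uniformly to $r$ with bounded gradients, which is impossible.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The error bound of \cite{YTZ} follows from the derivative tests at a maximum, once the smoothing time is treated as an additional variable.
The same argument yields classical solvability, and it needs neither a small H\"older exponent nor a positive lower bound on the jump intensity.

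The proof uses the nondegeneracy of the Brownian part, so it does not cover pure jump dynamics.
It also takes the coefficient error as given.
Bounding that error in terms of trajectory data is a separate statistical problem.

\begin{thebibliography}{99}

\bibitem{Baker}
C.~Baker.
A proof of the parabolic Schauder estimates using Trudinger's method and the mean value property of the heat equation.
arXiv:1204.0882, 2012.

\bibitem{BI}
G.~Barles and C.~Imbert.
Second-order elliptic integro-differential equations: viscosity solutions' theory revisited.
{\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 25:567--585, 2008.

\bibitem{BCP}
J.-M.~Bony, P.~Courr\`ege, and P.~Priouret.
Semi-groupes de Feller sur une vari\'et\'e \`a bord compacte et probl\`emes aux limites int\'egro-diff\'erentiels du second ordre donnant lieu au principe du maximum.
{\em Ann. Inst. Fourier}, 18(2):369--521, 1968.

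\bibitem{Brandt}
A.~Brandt.
Interior estimates for second-order elliptic differential (or finite-difference) equations via the maximum principle.
{\em Israel J. Math.}, 7:95--121, 1969.

\bibitem{CR}
J.-H.~Choi and J.~Ryu.
A frequency localized maximum principle and its applications to time fractional equations with rough coefficients.
arXiv:2610.24476, 2026.

\bibitem{GM}
M.~G.~Garroni and J.~L.~Menaldi.
{\em Second Order Elliptic Integro-Differential Problems}.
Chapman \& Hall/CRC, 2002.

\bibitem{GT}
D.~Gilbarg and N.~S.~Trudinger.
{\em Elliptic Partial Differential Equations of Second Order}.
Springer, second edition, 1983.

\bibitem{LiZhao}
Y.~Li and G.~Zhao.
On the Schauder estimates for non-local equations with drift: the supercritical case.
arXiv:2608.09051, 2026.

\bibitem{LingZhao}
C.~Ling and G.~Zhao.
Nonlocal elliptic equation in H\"older space and the martingale problem.
arXiv:1907.00588, 2019.

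\bibitem{MZ}
C.~Mou and Y.~P.~Zhang.
Regularity theory for second order integro-PDEs.
{\em Potential Anal.}, 54:387--407, 2021. arXiv:1809.05589.

\bibitem{Simon}
L.~Simon.
Schauder estimates by scaling.
{\em Calc. Var. Partial Differential Equations}, 5:391--407, 1997.

\bibitem{Taibleson}
M.~H.~Taibleson.
On the theory of Lipschitz spaces of distributions on Euclidean $n$-space. I. Principal properties.
{\em J. Math. Mech.}, 13:407--479, 1964.

\bibitem{Trudinger}
N.~S.~Trudinger.
A new approach to the Schauder estimates for linear elliptic equations.
{\em Proc. Centre Math. Anal. Austral. Nat. Univ.}, 14:52--59, 1986.

\bibitem{WZ}
H.~Wang and Z.~Zhang.
A frequency localized maximum principle applied to the 2D quasi-geostrophic equation.
{\em Comm. Math. Phys.}, 301:105--129, 2011.

\bibitem{YTZ}
Q.~Ye, X.~Tian, and Y.~Zhu.
A robust model-based approach for continuous-time policy evaluation with unknown L\'evy process dynamics.
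arXiv:2504.01482, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The following standard definition is needed only for the uniqueness assertion.

\begin{definition}\label{def:viscosity}
A bounded continuous function $v$ is a \emph{viscosity solution} of $\cL_\Theta v=r$ if, for every bounded and twice continuously differentiable $\phi$, the quantity $\beta v(y)-\cA_\Theta\phi(y)-r(y)$ is nonpositive at each global maximum point $y$ of $v-\phi$ and nonnegative at each global minimum point.
\end{definition}

We first record the size and the sign of the generator.

\begin{lemma}\label{lem:generator}
For any triple $\Theta$, with no sign conditions,
\begin{align}
    |\cA_\Theta u(x)|&\le C\,|\Theta(x)|\,\|u\|_{C^2},\label{eq:size}\\
    \|\cA_\Theta u\|_{C^{0,\gamma}}&\le C\,\|\Theta\|_{C^{0,\gamma}}\|u\|_{C^{2,\gamma}}.\label{eq:size_holder}
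\end{align}
If $\Theta\in\cE$ and $u\in C^2_\per$, then
\begin{gather}
    -\cA_\Theta u(y)\ge-\lambda\Delta u(y)\ge0\quad\text{at each global maximum point $y$ of $u$},\label{eq:sign}\\
    \beta\|u\|_\infty\le\|\cL_\Theta u\|_\infty .\label{eq:sup}
\end{gather}
\end{lemma}

\begin{proof}
The numerator in \eqref{eq:fractional} is bounded in absolute value by $4\|u\|_{C^2}\min\{1,|z|^2\}$, which gives \eqref{eq:size}.
Put $u_h=u(\cdot+h)-u$.
Then $\|u_h\|_{C^2}\le C|h|^\gamma\|u\|_{C^{2,\gamma}}$ and
\[
    \cA_\Theta u(x+h)-\cA_\Theta u(x)=\cA_{\Theta(x+h)-\Theta(x)}u(x+h)+\cA_{\Theta(x)}u_h(x),
\]
so \eqref{eq:size} implies \eqref{eq:size_holder}.

At a global maximum we have $\nabla u=0$, $\nabla^2u\le0$ and $(-\Delta)^\alpha u\ge0$.
Since $\Do\ge\lambda I$ and $\Df\ge0$, this gives \eqref{eq:sign}.
For \eqref{eq:sup}, choose the sign of $u$ so that $\max u=\|u\|_\infty$, and evaluate $\cL_\Theta u$ at a maximum point.
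\end{proof}

The next lemma is the main step.
Recall $M(u)$ and $\kappa$ from \eqref{eq:M}.

\begin{lemma}\label{lem:key}
Let $\Theta\in\cE$ and $u\in C^2_\per$, and suppose that $f=\cL_\Theta u\in C^{0,\gamma}_\per$.
Then
\[
    M(u)\le C\bigl([f]_\gamma+\|u\|_{C^2}\bigr).
\]
\end{lemma}

\begin{proof}
Write $H=[f]_\gamma+\|u\|_{C^2}$.
Fix $\tau>0$ and a third-order partial derivative $\partial^\nu$, and set
\[
    w(x,t)=\partial^\nu P_{t+\tau}u(x),\qquad
    m=\sup_{x\in\R^d,\ t\ge0}t^\kappa|w(x,t)| .
\]
It suffices to show that $m\le CH$ and then let $\tau\downarrow0$.
We may assume $m>0$.
The function $t^\kappa|w|$ is continuous, is periodic in $x$, and vanishes at $t=0$.
By \eqref{eq:heat_sup}, it tends to zero uniformly as $t\to\infty$.
Hence it equals $m$ at some point $(y,s)$ with $s>0$.
Replacing $u$ by $-u$ if necessary, we may assume that $w(y,s)=ms^{-\kappa}$.

The $t$-derivative of $t^\kappa w$ vanishes at $(y,s)$, and $w$ solves the heat equation.
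Therefore
\[
    -\Delta w(y,s)=-\partial_tw(y,s)=\frac{\kappa}{s}\,w(y,s)=\kappa m\,s^{-1-\kappa}.
\]
Also, $w(\cdot,s)$ has a positive global maximum at $y$, so \eqref{eq:sign} gives
\begin{equation}\label{eq:lower}
    \cL_{\Theta(y)}w(y,s)\ge\lambda\kappa m\,s^{-1-\kappa}.
\end{equation}

To bound the same quantity from above, let
\[
    g=\cL_{\Theta(y)}u=f+\cA_{\Theta-\Theta(y)}u .
\]
Then $g(y)=f(y)$, and \eqref{eq:size} gives $|g(x)-g(y)|\le CH|x-y|^\gamma$ for all $x$.
The operator $\cL_{\Theta(y)}$ has constant coefficients, so it commutes with convolution by $\partial^\nu G_{s+\tau}$.
(For the nonlocal term, this is Fubini's theorem applied to \eqref{eq:fractional}.)
By \eqref{eq:heat_point} and the identity $(\gamma-3)/2=-1-\kappa$,
\begin{equation}\label{eq:upper}
    \cL_{\Theta(y)}w(y,s)=\partial^\nu P_{s+\tau}g(y)\le CH(s+\tau)^{-1-\kappa}\le CH\,s^{-1-\kappa}.
\end{equation}
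Comparing \eqref{eq:lower} with \eqref{eq:upper} gives $\lambda\kappa m\le CH$.
\end{proof}

We now convert this bound into the Schauder estimate, and then into solvability.

\begin{lemma}\label{lem:schauder}
Under the hypotheses of Lemma~\ref{lem:key}, we have $u\in C^{2,\gamma}_\per$ and
\[
    \|u\|_{C^{2,\gamma}}\le K\|f\|_{C^{0,\gamma}} .
\]
\end{lemma}

\begin{proof}
Let $U=\nabla^2u$ and $M=M(u)<\infty$, so that $\|\nabla P_tU\|_\infty\le Mt^{-\kappa}$.
Since
\[
    \partial_tP_tU=\sum_{i=1}^d\partial_iP_{t/2}\bigl(\partial_iP_{t/2}U\bigr),
\]
\eqref{eq:heat_sup} gives $\|\partial_tP_tU\|_\infty\le CMt^{\gamma/2-1}$.
Integrating from $0$ to $t$, we obtain
\begin{equation}\label{eq:approx}
    \|U-P_tU\|_\infty\le CMt^{\gamma/2}.
\end{equation}
Thus $|U(x)-U(y)|\le CMt^{\gamma/2}+Mt^{-\kappa}|x-y|$.
Taking $t=|x-y|^2$ and using Lemma~\ref{lem:key}, we find
\begin{equation}\label{eq:seminorm}
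    [\nabla^2u]_\gamma\le CM\le C\bigl([f]_\gamma+\|u\|_{C^2}\bigr).
\end{equation}

It remains to bound $\|u\|_{C^2}$.
By \eqref{eq:approx} and \eqref{eq:heat_sup}, $\|U\|_\infty\le CMt^{\gamma/2}+Ct^{-1}\|u\|_\infty$.
By Rolle's theorem, $\partial_iu$ has a zero on each segment of length $2\pi$ parallel to the $i$th axis, so $\|\nabla u\|_\infty\le C\|U\|_\infty$.
Together with Lemma~\ref{lem:key} and \eqref{eq:sup}, these bounds give
\[
    \|u\|_{C^2}\le Ct^{\gamma/2}\bigl([f]_\gamma+\|u\|_{C^2}\bigr)+Ct^{-1}\|f\|_\infty,
    \qquad 0<t\le1 .
\]
Fix $t$ so small that $Ct^{\gamma/2}\le\frac12$.
Then $\|u\|_{C^2}\le C\|f\|_{C^{0,\gamma}}$, and \eqref{eq:seminorm} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:inverse}
For every $\Theta\in\cE$, the operator $\cL_\Theta:C^{2,\gamma}_\per\to C^{0,\gamma}_\per$ is invertible, and its inverse has norm at most $K$.
\end{lemma}

\begin{proof}
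The constant triple $\Theta_0=(0,\lambda I,0)$ belongs to $\cE$, because $|\lambda I|\le|\Do(x)|\le\Lambda$.
For $s\in[0,1]$, let $\cL_s$ be the operator with coefficients $(1-s)\Theta_0+s\Theta\in\cE$.
By \eqref{eq:size_holder}, these operators are bounded and $\|\cL_s-\cL_{s'}\|\le C|s-s'|$.
By Lemma~\ref{lem:schauder}, each $\cL_s$ is injective, and $\|\cL_s^{-1}\|\le K$ if it is also onto.
In that case, the Neumann series shows that $\cL_{s'}$ is invertible whenever $CK|s-s'|<1$.
This step size does not depend on $s$, so it suffices to show that $\cL_0=\beta-\lambda\Delta$ is onto.

Given $f\in C^{0,\gamma}_\per$, set $u=\int_0^\infty e^{-\beta t}P_{\lambda t}f\,dt$.
The bounds \eqref{eq:heat_point} for $k=1,2$ are integrable against $e^{-\beta t}\,dt$.
Hence $u\in C^2_\per$ and
\[
    \cL_0u=-\int_0^\infty\partial_t\bigl(e^{-\beta t}P_{\lambda t}f\bigr)\,dt=f .
\]
Lemma~\ref{lem:schauder} then shows that $u\in C^{2,\gamma}_\per$.
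\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:inverse} provides unique solutions $V,\widehat V\in C^{2,\gamma}_\per$ of \eqref{eq:two}.
Subtracting the equations gives $\cL_{\widehat\Theta}(\widehat V-V)=\cA_{\widehat\Theta-\Theta}V$.
By Lemma~\ref{lem:inverse} and \eqref{eq:size_holder},
\[
    \|\widehat V-V\|_{C^{2,\gamma}}
    \le K\|\cA_{\widehat\Theta-\Theta}V\|_{C^{0,\gamma}}
    \le CK\epsilon\,\|V\|_{C^{2,\gamma}}
    \le CK^2\epsilon\,\|r\|_{C^{0,\gamma}},
\]
which is the error bound.

Finally, let $v$ be a bounded viscosity solution of $\cL_\Theta v=r$, not necessarily periodic, and put $m=\sup(v-V)$.
Given $\delta>0$, choose $x_0$ with $(v-V)(x_0)>m-\delta$, and let
\[
    \psi(x)=\frac{|x-x_0|^2}{1+|x-x_0|^2}.
\]
The function $v-V-\delta\psi$ exceeds $m-\delta$ at $x_0$, while its upper limit at infinity is at most $m-\delta$.
It therefore has a global maximum point $y$, and $(v-V)(y)>m-\delta$.
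Apply Definition~\ref{def:viscosity} with $\phi=V+\delta\psi$.
Since $\cL_\Theta V=r$, and $\|\psi\|_{C^2}$ does not depend on $x_0$, \eqref{eq:size} gives
\[
    \beta(m-\delta)<\beta(v-V)(y)\le\delta\,\cA_\Theta\psi(y)\le C\delta .
\]
Letting $\delta\downarrow0$ shows that $v\le V$.
The same argument applied to $-v$, $-V$ and $-r$ shows that $v\ge V$.
Replacing $\Theta$ by $\widehat\Theta$ gives the corresponding statement for $\widehat V$.
\end{proof}

\end{document}
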